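\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bag}{\mathrm{bag}}
\newcommand{\hull}{\mathrm{hull}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Clear}{\textnormal{\textsc{Clear}}}
\newcommand{\Thin}{\textnormal{\textsc{Thin}}}
\newcommand{\here}{\textnormal{\textsf{here}}}

\title{Search With Predictions Beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target is hidden at a vertex of a known graph, and querying any other vertex reveals the first edge of a shortest path to the target. We are also given a prediction, which lies at an unknown distance $d$ from the target. Dinitz and Dong recently showed that $O(k\log d)$ queries suffice when the graph is a \emph{tree} of pathwidth $k$. We prove the same bound for \emph{every graph} of pathwidth $k$. The algorithm is deterministic, needs no bound on the degrees, and allows the oracle to choose adversarially among shortest paths. The known lower bound for trees makes our bound existentially optimal. It also follows that a minor-closed class admits search with $O(\log d)$ queries exactly when it has bounded pathwidth. Finally, we extend the distributional bound of Dinitz and Dong from trees to all graphs. Given a predicted distribution at earth mover's distance $\eta$ from the true distribution $p$, a randomized algorithm finds the target with $O(H(p)+k\log\eta)$ expected queries.
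\end{abstract}

\section{Introduction}

An algorithm with predictions receives, along with its input, a guess about the answer. Its cost should be governed by the error of that guess, even though the error is not known in advance. The standard first example~\cite{MV} is search in a sorted array. If the guess is $d$ positions away from the key, doubling search~\cite{BY} uses $O(\log d)$ comparisons, however long the array is.

Binary search itself does not need an array. Onak and Parys~\cite{OP} studied it on trees, and Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS} showed that $O(\log n)$ queries find a target in any connected undirected graph on $n$ vertices. We study their model in the presence of a prediction.

\begin{definition}\label{def:problem}
An instance of \emph{Search on Graphs} consists of a known connected undirected graph $G=(V,E)$ with positive integer edge lengths, a known prediction $s\in V$, and a hidden target $t\in V$. A query at $q\ne t$ returns a neighbor of $q$ that comes next on some shortest path from $q$ to $t$. The search ends when $t$ is queried, and its cost is the number of queries.
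\end{definition}

Dinitz and Dong~\cite{DD1} introduced this problem for unweighted trees. They showed that $O(\log\dist(s,t))$ queries are not enough in general, and that $O(k\log\dist(s,t))$ queries are enough on trees of pathwidth $k$. Their follow-up~\cite{DD2} handles predicted distributions, again on trees. Both algorithms rely on the fact that an answer confines the target to one branch at the queried vertex. This fails as soon as there are cycles. Pathwidth, however, makes sense for all graphs. Is small pathwidth by itself enough to make a prediction useful? And if so, do cycles make the dependence on $k$ worse?

\subsection{Our Results}

We show that small pathwidth is enough, and that the bound survives with only a constant-factor loss.

\subsubsection{Bounded pathwidth: upper bound}

Our main result, proved in Section~\ref{sec:main}, removes the assumption that the graph is a tree from the main theorem of~\cite{DD1}.

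\begin{theorem}\label{thm:main}
Search on Graphs has a deterministic algorithm that, on every graph of pathwidth $k\ge1$, finds the target with $O\bigl(k\log(2+\dist(s,t))\bigr)$ queries.
\end{theorem}

It helps to see where the natural approaches stop. The algorithm of~\cite{DD1} searches along a path, the spine, until an answer points off it. Already in a ladder, such an answer says little about where along the spine the target is. We cannot pass to a spanning tree, because the oracle need not follow it. Running the algorithm of~\cite{EKS} on the ball of radius $d$ around $s$ costs the logarithm of the size of the ball, which is not bounded in terms of $k$ and $d$. A better idea is binary search over a path decomposition, querying a whole bag at each step. Then $O(\log d)$ steps lower the width by one, which leads to $O(k^2\log d)$ queries. The difficulty is to avoid paying for a whole bag at each step.

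We do this by grouping the possible targets according to their distances to a small separator. Seen from beyond the separator, the members of a group are indistinguishable, so a single median query can eliminate many groups at once. A separator with $j$ new vertices multiplies the number of groups by only $d^{O(j)}$. Our algorithm works in rounds, and a round with parameter $j$ costs $O(j\log d)$ queries. It either accounts for $j$ further units of width at the location of the target, or confirms $j$ separator vertices for good, or divides the number of possible distance vectors by $d^{j}$. One potential function shows that the parameters of all rounds sum to $O(k)$.

\paragraph{Robustness.}
We can interleave our algorithm with that of~\cite{EKS}, and with the walk that starts at $s$ and follows the answers. For $d=\dist(s,t)$ this costs $O(\min\{\log n,\ d+1,\ k\log(2+d)\})$ queries.

\paragraph{Running Time.}
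Given a path decomposition of width $k$, the algorithm runs in time polynomial in the input size, with an exponent independent of $k$. We have not optimized the constants, which are large, and we report no experiments.

\subsubsection{Distributional predictions}

Suppose now that $t$ is drawn from an unknown distribution $p$, and the prediction is a distribution $\hat p$. Write $H(p)$ for the entropy of $p$. Let $\eta$ be the earth mover's distance between $p$ and $\hat p$, that is, the least value of $\mathbb E[\dist(x,y)]$ over couplings of $x\sim p$ and $y\sim\hat p$. Let $B(t,\rho)$ be the set of vertices within distance $\rho$ of $t$. In Section~\ref{sec:dist} we prove the following.

\begin{theorem}\label{thm:dist}
There is a randomized algorithm that, given a graph of pathwidth $k\ge1$ and a distribution $\hat p$ on its vertices, always finds the target. For every target $t$ and every $\rho\ge0$ with $\hat p(B(t,\rho))>0$, its expected number of queries is
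\[
O\Bigl(\log\frac{1}{\hat p(B(t,\rho))}+k\log(2+\rho)\Bigr).
\]
If $t$ is drawn from $p$, its expected number of queries is $O\bigl(H(p)+k\log(2+\eta)\bigr)$.
\end{theorem}

The last bound is the one proved for trees in~\cite{DD2}, where both terms are shown to be necessary. The algorithm there is deterministic, and we do not know how to derandomize ours without loss.

\subsubsection{Tightness}

The hard trees of~\cite{DD1} are instances of our problem. They force $\Omega(\min\{d,\,k\log(2+d/k)\})$ queries for pathwidth at most $k$ and error at most $d$ (Appendix~\ref{app:lower}). So our bound $O(\min\{d,\,k\log d\})$, for $d\ge2$, is optimal when $d\ge k^{1+\varepsilon}$ for a fixed $\varepsilon>0$, and when $d=O(k)$. We leave the range in between open. Theorem~\ref{thm:main} also determines which minor-closed classes behave like arrays.

\begin{corollary}\label{cor:minor}
Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ has bounded pathwidth, then $O(\log(2+\dist(s,t)))$ queries suffice on its connected members. Otherwise no algorithm, even a randomized one, uses $o(\dist(s,t))$ expected queries on all of them.
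\end{corollary}

\subsection{Related Work}

\paragraph{Algorithms with Predictions.}
See Mitzenmacher and Vassilvitskii~\cite{MV} for a survey. Distributional predictions for arrays were introduced by Dinitz et al.~\cite{DILMNV}, and Dong~\cite{Dong} obtained the optimal leading constants. The papers closest to ours are~\cite{DD1,DD2}. The outer structure of Section~\ref{sec:dist}, with stages of doubling length that reduce the prediction to a few anchors and search from them, follows~\cite{DILMNV,DD2}. Banerjee et al.~\cite{BCGL} study a different graph search problem with predictions, in which the searcher pays for movement.

\paragraph{Search in trees and graphs.}
We take the oracle and the use of weighted medians from~\cite{EKS}. Jones and Kinnersley~\cite{JK} use the same oracle against a moving target, and their treatment of tree decompositions contains an argument like our Lemma~\ref{lem:avoid}.

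\paragraph{Width parameters and decompositions.}
Hatzel et al.~\cite{HJMPUW} proved that a graph of pathwidth $k$ with no path on $m$ vertices has treedepth $O(k\log m)$, improving a bound quadratic in $k$. This does not give Theorem~\ref{thm:main}, since a small ball can contain a very long path. For example, a path together with a universal vertex has pathwidth at most $2$, radius $1$ and unbounded treedepth. Counting distance vectors to a separator is a standard tool; see, e.g.,~\cite{BBFQR}. The random radii in Section~\ref{sec:dist}, and their analysis by memorylessness, adapt the decompositions of Linial and Saks~\cite{LS} and of Miller, Peng and Xu~\cite{MPX}.

\section{Preliminaries and Notation}\label{sec:prelims}

Let $n=|V|\ge2$, and let $\ell(e)$ be the length of edge $e$. Distances and diameters are always measured in $G$. Logarithms have base $2$ unless another base is shown, and an \emph{interval} is a set of consecutive integers.

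\begin{definition}[Direction oracle]
For an edge $qu$, a vertex $v$ is \emph{consistent} with $(q,u)$ if $\dist(q,v)=\ell(qu)+\dist(u,v)$. A query at $t$ returns $\here$. A query at $q\ne t$ returns an \emph{answer} $(q,u)$ with which $t$ is consistent, chosen by an adaptive adversary.
\end{definition}

The entire search stops at the first $\here$, so our procedures only describe how to handle the other replies.

\begin{lemma}\label{lem:avoid}
If $x$ and $y$ are both consistent with $(q,u)$, then no shortest $x$--$y$ path contains $q$.
\end{lemma}
\begin{proof}
We have $\dist(x,y)\le\dist(x,u)+\dist(u,y)=\dist(x,q)+\dist(q,y)-2\ell(qu)$.
\end{proof}

A \emph{median} of a distribution $\mu$ on $V$ is a vertex $q\in V$ that minimizes $\sum_v\mu(v)\dist(q,v)$.

\begin{fact}[\cite{EKS}]\label{fact:median}
If $q$ is a median of $\mu$ and $qu\in E$, then the vertices consistent with $(q,u)$ have total mass at most $1/2$.
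\end{fact}

Indeed, if their mass is $\alpha$, then moving from $q$ to $u$ adds at most $(1-2\alpha)\ell(qu)$ to the sum. Repeatedly querying a median of the uniform distribution on the consistent vertices therefore finds $t$ within $\log n+1$ queries. We call this \emph{median search}.

\begin{definition}[Pathwidth~\cite{RS}]
A \emph{path decomposition} of $G$ is a sequence of vertex sets $\beta_1,\dots,\beta_m$ such that every edge lies inside some $\beta_i$, and $\{i:v\in\beta_i\}$ is a nonempty interval for every vertex $v$. Its width is $\max_i|\beta_i|-1$, and the \emph{pathwidth} of $G$ is the least possible width.
\end{definition}

Fix a path decomposition of width $k$ and put $w=k+1$. We use it as a linear layout, as in~\cite{Kin}. Let $f(v)$ be the first index $i$ with $v\in\beta_i$, and identify $V$ with $[1,n]$ so that $f$ is nondecreasing. Let $v^+$ be the largest vertex among $v$ and its neighbors, and define
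\[
I_v=[v,v^+],\qquad \bag(x)=\{v:x\in I_v\},\qquad \hull(C)=[\min C,\max C].
\]

\begin{lemma}\label{lem:layout}
Every vertex $z$ has $|\bag(z)|\le w$. A path with ends $x\le y$ meets $\bag(z)$ for every $z\in[x,y]$.
\end{lemma}
\begin{proof}
If $v\in\bag(z)$ then $f(v)\le f(z)\le f(v^+)$. The vertex $v$ lies in $\beta_{f(v)}$ and in some $\beta_i$ with $i\ge f(v^+)$, so it lies in $\beta_{f(z)}$. This proves the first claim. For the second, note that $x\in\bag(x)$. If $z>x$, the path has an edge $ab$ with $a<z\le b$, and then $a\in\bag(z)$.
\end{proof}

\section{Main Algorithm and Analysis}\label{sec:main}

\subsection{The Algorithm}

\subsubsection{Eliminating classes of vertices}

Our basic step is a form of median search that works on classes of vertices. An answer \emph{splits} a class if some, but not all, of its members are consistent with it. Split classes can survive a median query, and they may be the majority of all classes. We limit their influence by counting tuples of classes.

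\begin{lemma}\label{lem:thin}
Let $C\subseteq V$ be partitioned into at most $M$ classes, and let the classes be grouped into blocks. Suppose that whenever $q$ is a median of a distribution on $C$ and $qu\in E$, the classes split by $(q,u)$ belong to at most six blocks. For every $F\ge2$ there is a deterministic procedure $\Thin(F)$ that makes $O(\log F)$ queries, after which at most $17$ blocks have more than $M/F$ live classes. Here a class is \emph{live} if one of its members is consistent with all answers received by the procedure.
\end{lemma}
\begin{proof}
Fix a representative of each class once and for all. A \emph{tuple} is a set of $18$ live classes from $18$ different blocks. Initially there are at most $M^{18}$ tuples. As long as a tuple exists, let $\mu$ be the distribution of the representative of a uniformly random class of a uniformly random tuple, and query a median of $\mu$.

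Suppose that a fraction $\alpha$ of the tuples survives the answer. A surviving tuple has at least $12$ unsplit classes, and their representatives are consistent with the answer. Fact~\ref{fact:median} gives $\frac{12}{18}\alpha\le\frac12$, so $\alpha\le\frac34$. Hence after at most $\lceil18\log_{4/3}F\rceil$ queries there are at most $(M/F)^{18}$ tuples. If $18$ blocks each had more than $M/F$ live classes, there would be more tuples than this.
\end{proof}

\subsubsection{Cells and cores}

The main procedure $\Clear(C_0,\Delta)$ takes an integer $\Delta\ge1$ and a nonempty set $C_0$ of diameter at most $\Delta$. We do not assume that $t\in C_0$. The set $C$ of \emph{candidates} consists of the vertices of $C_0$ that are consistent with all answers received in this call. The call halts as soon as $C$ is empty. Put
\[
L=2\Delta+1,\qquad \Lambda=3L.
\]
A vertex is \emph{local} if it is within distance $2\Delta$ of $C_0$. A path is \emph{short} if it has length at most $2\Delta$ and has an end in $C_0$. Thus a short path has at most $L$ vertices, all of them local. By Lemma~\ref{lem:avoid},
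\begin{equation}\label{eq:avoid}
\text{a shortest path between two candidates is short and avoids all vertices queried in this call.}
\end{equation}

\begin{definition}[Cells]
A \emph{cell} is a pair $(W,X)$, where $W\subseteq[1,n]$ is a nonempty interval and $X$ is a set of local vertices with $W\subseteq I_v$ for all $v\in X$. An interval is \emph{$X$-coverable} if it lies in the union of at most $L$ intervals $I_v$ with $v$ local and $v\notin X$.
\end{definition}

By Lemma~\ref{lem:layout}, every cell has $|X|\le w$, and
\begin{equation}\label{eq:cover}
\text{if a short path with ends $x\le y$ avoids $X$, then every subinterval of $[x,y]$ is $X$-coverable.}
\end{equation}

Let $(W,X)$ be a cell and let $J\subseteq W$ be $X$-coverable. To \emph{subdivide $J$ over $X$}, partition $J$ into at most $L$ nonempty intervals $J'$, each inside one of the covering intervals $I_v$, and form the cells $(J',X\cup\{v\})$. An empty $J$ gives no cells.

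To \emph{refine} $(W,X)$, let $W^-$ be the longest $X$-coverable prefix of $W$, and let $W^+$ be the longest $X$-coverable suffix of $W\setminus W^-$. Either may be empty. Subdivide both over $X$. If the remaining interval $K=W\setminus(W^-\cup W^+)$ is $X$-coverable, subdivide it as well. Otherwise set $K$ aside as a \emph{core} with \emph{parent} $(W,X)$. In both cases $W$ is partitioned into at most $\Lambda$ pieces. Refining makes no queries.

\subsubsection{Rounds}

The state of $\Clear$ is a triple $(Z,j,\cT)$, where $Z\subseteq V$, $j\ge1$ is an integer, and $\cT$ is a family of cells. The state is \emph{valid} if:
\begin{itemize}
\item[(V1)] every vertex of $Z$ has been queried in this call;
\item[(V2)] $|\cT|\le\Lambda^j$, and every $(W,X)\in\cT$ has $Z\subseteq X$ and $|X|=|Z|+j$;
\item[(V3)] the intervals of the cells in $\cT$ are disjoint and cover $\hull(C)$.
\end{itemize}

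A round starts by refining the cells of $\cT$, then refining the resulting cells, and so on, $j$ times in all. Cores are not refined. Let $\cT'$ be the final family of cells. Let $K_1,\dots,K_N$ be all the cores produced, from left to right, and let $(W_i,X_i)$ be the parent of $K_i$. If the state is valid, then
\begin{equation}\label{eq:sizes}
|\cT'|+N\le\Lambda^{2j},\qquad Z\subseteq X_i,\qquad j\le|X_i\setminus Z|<2j.
\end{equation}

If $N\ge1$, partition $[1,n]$ into intervals $R_1,\dots,R_N$ with $K_i\subseteq R_i$. These are the \emph{blocks}. Omitting terms whose index is outside $[1,N]$, put
\[
U_i=R_{i-1}\cup R_i\cup R_{i+1},\qquad S_i=X_{i-1}\cup X_i\cup X_{i+1}.
\]
For a vertex set $S$, the \emph{$S$-profile} of a vertex $c$ is the vector $(\dist(z,c))_{z\in S}$. Two candidates are in the same \emph{class} if they lie in the same block $R_i$ and have the same $S_i$-profile. The round applies $\Thin$ to these classes and then examines the few blocks that still have many live classes. Algorithm~\ref{alg:clear} gives the details.

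\begin{algorithm}[ht]
\caption{$\Clear(C_0,\Delta)$. The set $C$ is updated after each query, and the call halts once $C=\emptyset$.}
\label{alg:clear}
\begin{algorithmic}[1]
\State $C\gets C_0$, \ $Z\gets\emptyset$, \ $j\gets1$, \ $\cT\gets$ a subdivision of $\hull(C)$ over $Z$
\Loop
  \State Let $P$ be the number of distinct $Z$-profiles of candidates
  \State Refine $j$ times, starting from $\cT$, to obtain $\cT'$ and the cores $K_1,\dots,K_N$
  \If{$N\ge1$}
    \State Form the blocks and classes, and run $\Thin(\Lambda^{11j})$
    \State Mark a block as \emph{heavy} if it now has more than $P\Lambda^{-3j}$ live classes
    \State Query every vertex of $S_i\setminus Z$, for every heavy block $R_i$
  \EndIf
  \If{$N\ge1$ and no heavy block contains a candidate} \Comment{Case 1}
    \State Leave $(Z,j,\cT)$ unchanged
  \ElsIf{no core contains a candidate} \Comment{Case 2}
    \State $j\gets2j$, \ $\cT\gets\cT'$
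  \Else \Comment{Case 3}
    \State Choose a core $K_h$ that contains a candidate
    \State $Z\gets X_h$, \ $j\gets1$, \ $\cT\gets$ a subdivision of $\hull(C)$ over $Z$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The full search algorithm calls $\Clear(B(s,D),2D)$ for $D=2^{2^i}$, $i=0,1,2,\dots$, until the target is found.

\subsection{Analysis}

We first show that every step of Algorithm~\ref{alg:clear} can be carried out and that the state stays valid. We then count the queries.

\subsubsection{Correctness}

The set $X$ in the parent of a core need not separate the graph, but it does block short paths.

\begin{lemma}\label{lem:core}
Let $K$ be a core with parent $(W,X)$. A short path meets $X$ in each of the following cases:
\begin{itemize}
\item[(a)] its ends $x,y$ satisfy $K\subseteq[x,y]$;
\item[(b)] it has one end in $K$ and the other outside $W$.
\end{itemize}
\end{lemma}
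\begin{proof}
Suppose that the path avoids $X$, and apply~\eqref{eq:cover}. In case (a), $K$ is $X$-coverable, so it is not a core. In case (b), one of $W^-\cup\{\min K\}$ and $\{\max K\}\cup W^+$ is $X$-coverable, contradicting the maximality of $W^-$ or $W^+$.
\end{proof}

Any vertex of $R_i$ and any vertex outside $U_i$ have $K_{i-1}$ or $K_{i+1}$ between them. So part (a) gives that
\begin{equation}\label{eq:block}
\text{every short path with one end in $R_i$ and the other outside $U_i$ meets $S_i$.}
\end{equation}

\begin{lemma}\label{lem:applies}
In a round that starts in a valid state and has $N\ge1$, the blocks and classes satisfy the hypotheses of Lemma~\ref{lem:thin} with $M=P\Lambda^{8j}$. Consequently at most $17$ blocks are heavy.
\end{lemma}
\begin{proof}
The distances from a fixed vertex to the members of $C_0$ are integers that differ by at most $\Delta$, so they take at most $\Delta+1\le\Lambda$ values. By~\eqref{eq:sizes} we have $|S_i\setminus Z|\le6j$. Each block therefore has at most $P\Lambda^{6j}$ classes, and there are at most $\Lambda^{2j}$ blocks.

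Let $q$ be a median of a distribution on $C$, and let $qu\in E$. The sum that $q$ minimizes is at most $\Delta$ at every vertex of $C$. Hence some member of $C$ is within distance $\Delta$ of $q$, and all members are within distance $2\Delta$ of $q$.

At most six indices $i$ have $q\in U_i$ or $u\in U_i$. Take any other $i$, and let $c,c'$ be in the same class of $R_i$, with $c$ consistent with $(q,u)$. Then $\dist(u,c)<\dist(q,c)\le2\Delta$. For each $x\in\{q,u\}$, a shortest $x$--$c$ path is thus short, and by~\eqref{eq:block} it contains some $z\in S_i$. Since $c$ and $c'$ have the same $S_i$-profile,
\[
\dist(x,c')\le\dist(x,z)+\dist(z,c')=\dist(x,c)\le2\Delta.
\]
We may now exchange the roles of $c$ and $c'$, which gives $\dist(x,c')=\dist(x,c)$. As this holds for both $x=q$ and $x=u$, the vertex $c'$ is also consistent with $(q,u)$. So no class of $R_i$ is split. The last claim follows from Lemma~\ref{lem:thin}, because $M/\Lambda^{11j}=P\Lambda^{-3j}$.
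\end{proof}

\begin{lemma}\label{lem:valid}
The subdivisions in Algorithm~\ref{alg:clear} exist, and every round starts in a valid state.
\end{lemma}
\begin{proof}
We begin with an observation. Suppose that $(W,X)$ is a cell with $\emptyset\ne C\subseteq W$, and that all of $X$ has been queried. Apply~\eqref{eq:avoid} and~\eqref{eq:cover} to a shortest path from $\min C$ to $\max C$. This shows that $\hull(C)$ is $X$-coverable, so subdividing it gives a valid state $(X,1,\cT)$. With the cell $([1,n],\emptyset)$, the observation handles the initial state.

Now consider a round that starts in a valid state and ends with $C\ne\emptyset$. Case 1 preserves validity because $C$ only shrinks. If $N=0$ we are in Case 2, and $\cT'$ covers the same vertices as $\cT$, so $(Z,2j,\cT')$ is valid.

In the remaining situations some heavy block $R_i$ contains a candidate, and all of $S_i$ has been queried. By~\eqref{eq:avoid} and~\eqref{eq:block}, every candidate lies in $U_i$. Any core $K_h$ that meets $\hull(C)$ therefore has $|h-i|\le1$. For such a core $X_h\subseteq S_i$, so all of $X_h$ has been queried.

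In Case 2, a core that meets $\hull(C)$ contains no candidate, so it lies strictly between $\min C$ and $\max C$. This contradicts~\eqref{eq:avoid} and Lemma~\ref{lem:core}(a). Hence no core meets $\hull(C)$, the cells of $\cT'$ cover $\hull(C)$, and $(Z,2j,\cT')$ is valid.

In Case 3, the core $K_h$ contains a candidate, so all of $X_h$ has been queried. By~\eqref{eq:avoid} and Lemma~\ref{lem:core}(b), $C\subseteq W_h$. The observation applies to $(W_h,X_h)$.
\end{proof}

\subsubsection{Query Complexity}

Besides bounding the cost of a whole call, we show that at every moment the queries made so far can be charged to local vertices in a single bag. Section~\ref{sec:dist} uses this stronger statement.

\begin{theorem}\label{thm:clear}
There is an absolute constant $\gamma$ such that $\Clear(C_0,\Delta)$ terminates after at most $\gamma w\log\Lambda$ queries. Moreover, suppose that at some moment $C\ne\emptyset$ and $x\in\hull(C)$, and let $h$ be the number of local vertices in $\bag(x)$. Then the call has so far made at most $\gamma h\log\Lambda$ queries.
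\end{theorem}
\begin{proof}
A round with parameter $j$ makes $O(j\log\Lambda)$ queries in $\Thin$. By Lemma~\ref{lem:applies}, it makes at most $17\cdot6j$ other queries. At the start of each round define
\[
\Phi=3|Z|+j-\log_\Lambda P.
\]
Initially $P=1$ and $\Phi=1$. We claim that a round with parameter $j$, if it is followed by another round, increases $\Phi$ by at least $j$. Write $P'$ for the next value of $P$.

\emph{Case 1.} Every remaining candidate belongs to a live class of a block that is not heavy. All members of a class have the same $Z$-profile, since $Z\subseteq S_i$. Thus $P'\le N\cdot P\Lambda^{-3j}\le P\Lambda^{-j}$, while $Z$ and $j$ are unchanged.

\emph{Case 2.} The parameter grows by $j$, the set $Z$ is unchanged, and $P'\le P$.

\emph{Case 3.} By~\eqref{eq:sizes}, the set $Z$ gains $g\ge j$ vertices. Each new coordinate of the profile takes at most $\Lambda$ values, so $P'\le P\Lambda^{g}$. The potential grows by at least $3g+(1-j)-g\ge j$.

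This proves the claim. Consider any round, with starting state $(Z,j,\cT)$. Since $P\ge1$, the parameters of this round and all earlier rounds sum to at most $\Phi+j\le3(|Z|+j)$. For a suitable $\gamma$, the number of queries up to the end of this round is therefore at most
\[
\gamma\,(|Z|+j)\log\Lambda.
\]
Let $x$ lie in $\hull(C)$ at some moment of this round. The hull only shrinks, so by (V3) we have $x\in W$ for some $(W,X)\in\cT$. Then $X$ consists of $|Z|+j$ local vertices of $\bag(x)$, which proves the second statement. It also gives $|Z|+j\le w$. So there are at most $3w$ rounds, and the first statement follows.
\end{proof}

\subsubsection{Proof of the Main Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ball $B(s,D)$ has diameter at most $2D$. By Theorem~\ref{thm:clear}, the call with $D=2^{2^i}$ makes $O(w2^i)$ queries. If $D\ge\dist(s,t)$, then $t$ remains a candidate until it is queried, so the call can only terminate by finding $t$. The first such $i$ has $2^i\le2\log(2+\dist(s,t))$. Summing the geometric series and using $w\le2k$ gives the bound.

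For the running time, coverability tests, refinements and subdivisions are greedy interval covering problems, and a family of disjoint cells has at most $n$ members. In $\Thin$, the number of tuples containing a given live class is the elementary symmetric polynomial of degree $17$ in the numbers of live classes of the other blocks. So $\mu$ and its median can be computed in polynomial time.
\end{proof}

\section{Distributional Predictions}\label{sec:dist}

Throughout this section the target is fixed before the algorithm makes its random choices. The main task is to search from many predicted vertices, called \emph{anchors}, at once.

\begin{theorem}\label{thm:anchors}
There is a randomized procedure that, given a nonempty set $A_0\subseteq V$ and an integer $D\ge2$, makes $O(\log|A_0|+w\log D)$ queries. If $\dist(t,A_0)\le D$, it finds $t$ with probability at least $3/4$.
\end{theorem}

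We first reduce to $O(w)$ anchors. Running $\Clear$ around each of them in turn would lose a factor of $w$. Instead we run these calls side by side and charge all of them to $\bag(t)$. Random radii ensure that a vertex of $\bag(t)$ is charged by few calls.

\subsection{Reducing the Number of Anchors}

\begin{lemma}\label{lem:reduce}
If $\dist(t,A_0)\le D$, then with $O(\log|A_0|+w\log D)$ queries we can find either $t$ or a set $A$ with $|A|\le17(2w+1)$ and $\dist(t,A)\le D$.
\end{lemma}
\begin{proof}
Let $C=\bigcup_{a\in A_0}B(a,D)$, and assign to each member of $C$ an anchor within distance $D$. Partition $[1,n]$ into intervals $R_a$, for $a\in A_0$, with $a\in R_a$. These are the blocks. By Lemma~\ref{lem:layout}, the set $S_a=\bag(\min R_a)\cup\bag(\max R_a)$ has at most $2w$ vertices and meets every path from $R_a$ to its complement.

Put two members of $C$ in the same class if they have the same block $R_a$, the same assigned anchor, and the same $S_a$-profile. There are at most $M=|A_0|^2(2D+1)^{2w}$ classes. For $c\in R_a$ and $x\notin R_a$,
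\[
\dist(x,c)=\min_{z\in S_a}\bigl(\dist(x,z)+\dist(z,c)\bigr).
\]
So an answer $(q,u)$ can split classes only in the blocks containing $q$ or $u$. Run $\Thin(2M)$. Afterwards at most $17$ blocks have a live class, and one of them contains $t$. Let $A$ be the union of the sets $\{a\}\cup S_a$ over these blocks $R_a$. If $t\in R_a$, then either its assigned anchor is $a$, or a shortest path to its assigned anchor meets $S_a$. In both cases $\dist(t,A)\le D$.
\end{proof}

When $D$ is small we can finish directly.

\begin{lemma}\label{lem:walk}
If $\dist(t,A)\le D$, then $t$ can be found with $O(D\log(2|A|))$ queries.
\end{lemma}
\begin{proof}
Let $q$ be a median of the uniform distribution on $A$. Starting at $q$, follow the answers for $4D$ steps. This reaches a vertex $q'$ along a path of length $r\ge4D$, and $\dist(q',t)=\dist(q,t)-r$. Keep only the anchors $a$ with $\dist(q',a)\le\dist(q,a)-r/2$. An anchor within distance $D$ of $t$ is kept, since it has $\dist(q',a)\le\dist(q,a)-r+2D$.

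If a fraction $\alpha$ of the anchors is kept, the choice of $q$ gives $-\alpha r/2+(1-\alpha)r\ge0$, so $\alpha\le2/3$. The set of anchors never becomes empty, so $t$ is queried within $O(\log(2|A|))$ repetitions.
\end{proof}

\subsection{Searching Several Sets at Once}

\begin{lemma}\label{lem:parallel}
Let $C_1,\dots,C_m$ be nonempty sets whose union contains $t$, where $m\le17(2w+1)$. Suppose that $C_g$ has diameter at most $\Delta_g$, for given integers $1\le\Delta_g\le\Delta$. Let $h_g$ be the number of vertices of $\bag(t)$ within distance $2\Delta_g$ of $C_g$. There is a deterministic procedure, which does not need to know the numbers $h_g$, that finds $t$ with
\[
O\Bigl(w\log w+\log(2\Delta)\sum_{g=1}^m h_g\Bigr)
\]
queries.
\end{lemma}
\begin{proof}
We can compare $t$ with any vertex $x$ by querying the at most $w$ vertices of $\bag(x)$. If this does not find $t$, then by Lemmas~\ref{lem:avoid} and~\ref{lem:layout} all vertices consistent with these answers lie strictly on the same side of $x$.

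Start a call $\Clear(C_g,\Delta_g)$ for every $g$. Each call sees only the answers to its own queries, and it is \emph{active} until it halts or we discard it. Repeat the following iteration. Let $m'$ be the number of active calls, and let $[x_g,y_g]$ be the hull of the candidates of active call $g$. Let $x$ be the $\lceil m'/4\rceil$-th largest $x_g$, and let $y$ be the $\lceil m'/4\rceil$-th smallest $y_g$. Compare $t$ with $x$ and with $y$.
\begin{itemize}
\item If $t<x$, discard the calls with $x_g\ge x$.
\item Otherwise, if $t>y$, discard the calls with $y_g\le y$.
\item Otherwise $x<t<y$. Allot a \emph{turn} of $\lceil w/m'\rceil$ queries to each active call with $x_g\le x$ and $y_g\ge y$. There are more than $m'/2$ such calls, and each has $t$ in its hull when its turn is allotted.
\end{itemize}
A call with $t\in C_g$ stays active until $t$ is found, so it suffices to bound the cost of any finite initial sequence of iterations. An iteration that discards calls removes at least a quarter of them. These iterations therefore cost $O(w\log w)$ queries in total.

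When call $g$ is allotted its last turn in the sequence, it has used all its earlier turns in full, and $t$ lies in its hull. By Theorem~\ref{thm:clear}, those earlier turns total $O(h_g\log(2\Delta))$ queries. To bound the last turns, order the calls by the time of their last turn, latest first. At least $i$ calls were active in the iteration in which the $i$-th call received its last turn. So the last turns total at most $\sum_{i\le m}\lceil w/i\rceil=O(w\log w)$ queries.

Finally, an iteration that allots turns allots at least $w/2$ queries and spends at most $2w$ on comparisons, so these comparisons add only a constant factor. An iteration that finds $t$ during its comparisons costs at most $2w$.
\end{proof}

It remains to choose the sets $C_g$. For each $a\in A$, independently draw an integer $e_a\ge0$ with $\Pr[e_a\ge i]=2^{-i}$ for all $i\ge0$, and put $r_a=12^{e_a}D$. Call $a$ \emph{redundant} if $B(a,r_a)\subseteq B(a',r_{a'})$ for some $a'\in A$ with $e_{a'}>e_a$. The balls $B(a,r_a)$ of the nonredundant anchors cover all vertices within distance $D$ of $A$.

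\begin{lemma}\label{lem:radii}
For every vertex $v$, the expected number of nonredundant anchors $a$ with $\dist(v,a)\le5r_a$ is at most $2$.
\end{lemma}
\begin{proof}
Call $a$ \emph{central} if $\dist(v,a)\le r_a/2$. Call $a$ a \emph{contender} if $\dist(v,a)\le5r_a$ and $e_a\ge e_{a'}$ for every central $a'\ne a$. Call $a$ a \emph{winner} if it is central and $e_a>e_{a'}$ for every central $a'\ne a$. There is at most one winner.

Suppose that $\dist(v,a)\le5r_a$ and $a$ is not a contender. Then some central $a'$ has $r_{a'}\ge12r_a$. Every vertex of $B(a,r_a)$ is within distance $6r_a+r_{a'}/2\le r_{a'}$ of $a'$, so $a$ is redundant. It thus suffices to count contenders.

Fix all exponents other than $e_a$. There is an integer $\tau\ge0$ such that $a$ is a contender exactly when $e_a\ge\tau$. If $e_a\ge\tau+1$, then $a$ is a winner, because $5/12\le1/2$. Hence $\Pr[a\text{ is a contender}]\le2\Pr[a\text{ is a winner}]$. Summing over $a$ completes the proof.
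\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchors}]
Assume first that $\dist(t,A_0)\le D$, and obtain $A$ from Lemma~\ref{lem:reduce}. If $D\le\sqrt w$, then Lemma~\ref{lem:walk} finds $t$ with $O(\sqrt w\log w)=O(w)$ further queries.

If $D>\sqrt w$, draw the radii and apply Lemma~\ref{lem:parallel} to the balls $B(a,r_a)$ of the nonredundant anchors, with $\Delta_a=2r_a$. A vertex within distance $2\Delta_a$ of $B(a,r_a)$ is within distance $5r_a$ of $a$. Applying Lemma~\ref{lem:radii} to each vertex of $\bag(t)$ gives $\mathbb E\sum_a h_a\le2w$. By Markov's inequality and a union bound, with probability at least $3/4$ we have both
\[
\sum_a h_a\le16w\qquad\text{and}\qquad\max_a e_a\le\log(8|A|).
\]
In that event $t$ is found with $O(w\log(wD))=O(w\log D)$ further queries.

To make the query bound unconditional, stop the procedure when it exceeds a sufficiently large constant times $\log|A_0|+w\log D$ queries, or when it runs out of anchors or active calls.
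\end{proof}

\subsection{Proof of the Distributional Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
The algorithm runs in stages $i=0,1,2,\dots$, with $b_i=w2^i$ and $\rho_i=2^{2^i}$. If $b_i\ge\log n$, stage $i$ finishes the search by median search. Otherwise let
\[
V_i=\{v:\hat p(B(v,\rho_i))\ge2^{-b_i}\},
\]
and let $A_0$ be a maximal subset of $V_i$ with pairwise distances greater than $2\rho_i$. The balls of radius $\rho_i$ around its members are disjoint, so $|A_0|\le2^{b_i}$. If $A_0\ne\emptyset$, apply Theorem~\ref{thm:anchors} with $D=2\rho_i$ and fresh randomness. Stage $i$ makes $O(b_i)$ queries. If $t\in V_i$, then $\dist(t,A_0)\le D$ by maximality, so the stage succeeds with probability at least $3/4$, whatever happened earlier.

Fix $t$ and $\rho$, and let $i^*$ be the least $i$ with
\[
b_i\ge\max\Bigl\{w\log(2+\rho),\ \log\frac1{\hat p(B(t,\rho))}\Bigr\}.
\]
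Then $t\in V_i$ for every $i\ge i^*$. The stages before $i^*$ cost $O(b_{i^*})$ in total. Stage $i^*+m$ costs $O(2^mb_{i^*})$ and is reached with probability at most $4^{-m}$. The expected cost is therefore $O(b_{i^*})$, which is the first bound.

For the second bound, fix an optimal coupling of $x\sim p$ and $y\sim\hat p$. For $t$ in the support of $p$, put $\eta_t=\mathbb E[\dist(x,y)\mid x=t]$, so that $\sum_t p(t)\eta_t=\eta$. Markov's inequality gives
\[
\hat p(B(t,2\eta_t))\ge\Pr[x=t\text{ and }\dist(t,y)\le2\eta_t]\ge p(t)/2.
\]
Apply the first bound with $\rho=2\eta_t$ and average over $t$. By concavity of the logarithm, the expected cost is
\[
O\Bigl(\sum_t p(t)\Bigl(\log\frac2{p(t)}+k\log(2+2\eta_t)\Bigr)\Bigr)=O\bigl(H(p)+k\log(2+\eta)\bigr).\qedhere
\]
\end{proof}

\appendix

\section{Lower Bounds}\label{app:lower}

The construction and counting argument below are due to Dinitz and Dong~\cite{DD1}. We repeat them to cover all values of the parameters.

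Fix $\lambda\ge2$, and let $T_{0,\lambda}$ be a single vertex. To build $T_{h,\lambda}$, take a path on $\lambda$ vertices, root it at one end, and join each of its vertices to the root of a separate copy of $T_{h-1,\lambda}$. All edges have length $1$, and all degrees are at most $3$. The pathwidth is at most $h$ by induction. Indeed, add each path vertex to every set in the decomposition of its copy, and concatenate these decompositions with the edges of the path between them. The $\lambda^h$ copies of $T_{0,\lambda}$ lie at distances between $h$ and $h\lambda$ from the root.

Let the prediction be the root, and let the target be uniform on these $\lambda^h$ vertices. A query has at most three replies other than $\here$, so a deterministic algorithm finds fewer than $3^Q$ different targets within $Q$ queries. Its expected cost is thus $\Omega(h\log\lambda)$. By averaging, every randomized algorithm has expected cost $\Omega(h\log\lambda)$ on some such target.

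Given $k\ge1$ and $d\ge2$, take $h=\min\{k,\lfloor d/2\rfloor\}$ and $\lambda=\lfloor d/h\rfloor$. This yields an instance with pathwidth at most $k$ and error at most $d$ that needs $\Omega(\min\{d,\,k\log(2+d/k)\})$ queries.

\begin{proof}[Proof of Corollary~\ref{cor:minor}]
The first statement follows from Theorem~\ref{thm:main}. Robertson and Seymour~\cite{RS} proved that the graphs excluding any fixed forest as a minor have bounded pathwidth. A minor-closed class of unbounded pathwidth therefore contains every tree. In particular it contains $T_{h,2}$ for every $h$, where some target at distance between $h$ and $2h$ from the prediction needs $\Omega(h)$ expected queries.
\end{proof}

\end{document}
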